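# The Lovász Number Governs the Sandwich Correction for Fully Visible Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum pseudolikelihood estimator for a fully visible Boltzmann machine can be computed by one logistic regression. The covariance reported by that regression is an inverse Hessian, whereas the true asymptotic covariance is a sandwich. We ask by what factor the reported variance can fall short, in the worst case over all machines whose weights lie on a graph $G$. Let $\vartheta$ be the Lovász number of the complement of $G$. If only the weights on $G$ are fitted, we prove that the factor lies between $0.44\,\vartheta$ and $\vartheta$. The upper bound is exact on every induced subgraph if and only if $G$ is perfect. If all weights are fitted, the factor is at most $\vartheta+\vartheta^{3/2}$, and the exponent $3/2$ cannot be lowered. The results need no bound on the weights, and they yield valid confidence intervals and tests from the Hessian alone.

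## 1 Introduction

A fully visible Boltzmann machine (FVBM) [1], or Ising model, is a distribution on $\{-1,1\}^d$ of the form

$$\mathbb P(x;\theta)=\frac1{Z(\theta)}\exp\Big(\frac12x^TMx+b^Tx\Big).\tag{1}$$

The weight matrix $M=(m_{jk})$ is symmetric with zero diagonal, and $\theta$ collects the weights and the biases $b$. Because $Z(\theta)$ is hard to compute, $\theta$ is often estimated by the maximum pseudolikelihood estimator (MPLE) of Besag [6]. Hyvärinen [14] proved its consistency. Nguyen and Wood [20] proved its asymptotic normality, with a sandwich covariance $I_0=I_1^{-1}I_2I_1^{-1}$.

A key step in [20] is that each conditional likelihood satisfies the information identity. Their product does not, so $I_2\ne I_1$ in general. The naive covariance $I_1^{-1}$, which is what logistic regression software estimates, is therefore wrong. This failure is known as information bias; see [22, 23] for its consequences and [11] for simulations in network models.

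In this article, we ask how wrong the naive covariance can be. Suppose that the nonzero weights lie on the edges of a graph $G$. Let $\kappa(G)$ be the supremum of the ratio of true to naive variance, over all such machines and all linear functions of $\theta$, when only the weights on $G$ and the biases are fitted. Let $\kappa^*(G)$ be the same supremum when all weights are fitted, as in [20]. With $\vartheta$ the Lovász number [18] of the complement of $G$, we show that

$$0.44\,\vartheta\le\kappa(G)\le\vartheta\qquad\text{and}\qquad\kappa^*(G)\le\vartheta+\vartheta^{3/2}.$$

We also show that equality of $\kappa$ and $\vartheta$ on all induced subgraphs characterizes perfect graphs, and that the exponent $3/2$ is optimal.

The closest earlier idea is Besag's coding method [5], which uses the fact that the conditional scores of non-adjacent units are uncorrelated. With the Cauchy–Schwarz inequality, it bounds $\kappa(G)$ by the chromatic number. We regard that bound as folklore, and we know of no better one that is free of the weights. For almost all graphs it has order $d/\log d$, while the true order turns out to be $\sqrt d$. Moment bounds and limit theorems for the score of a single large machine [8, 10] place conditions on the size of the interactions. The comparison of $I_0$ with the covariances of other estimators [17, 19] is a different problem, although we use the link between pseudolikelihood and the Gibbs sampler that is developed in [17].

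Section 2 expresses the variance ratio through projections. Section 3 contains the proofs and the consequences for inference. Section 4 gives examples, and Section 5 concludes.

## 2 Maximum Pseudolikelihood Estimation

Let $x_{(j)}$ be $x$ with its $j$th coordinate removed, and let $x^j$ be $x$ with that coordinate flipped. Put

$$h_j=(Mx+b)_j,\qquad \xi_j=x_j-\tanh h_j .$$

The conditional probability of $x_j$ given $x_{(j)}$ is $\mathbb P_j(x)=e^{x_jh_j}/(2\cosh h_j)$. Given $X_{(j)}$, the variable $\xi_j$ has mean zero and variance $\cosh^{-2}h_j$.

Let $G$ be a graph on $\{1,\dots,d\}$. We call $j$ and $k$ *non-adjacent* if they are distinct and not joined by an edge. Let $\Omega_G$ be the set of parameters with $m_{jk}=0$ for all non-adjacent pairs. Given independent observations $X_1,\dots,X_n$ with parameter $\theta\in\Omega_G$, the MPLE $\hat\theta_n$ maximizes

$$\log PL=\sum_{i=1}^n\sum_{j=1}^d\log\mathbb P_j(X_i).$$

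The *restricted fit* maximizes over $\Omega_G$, and the *complete fit* maximizes over all parameters. In either case, differentiate with respect to the free parameters and define

$$I_1=-\sum_j\mathbb E\,\nabla^2\log\mathbb P_j(X),\qquad I_2=\operatorname{Var}\Big(\sum_j\nabla\log\mathbb P_j(X)\Big).$$

Provided that $I_1$ is positive definite,

$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{D}N(0,I_0),\qquad I_0=I_1^{-1}I_2I_1^{-1}.\tag{2}$$

See [20] for the complete fit and [4] for the general theorem, which covers both fits.

### 2.1 The Variance Ratio

The quantity of interest is

$$\sup_{\theta\in\Omega_G}\ \max_{c\ne0}\ \frac{c^TI_0c}{c^TI_1^{-1}c}.\tag{3}$$

We denote it by $\kappa(G)$ for the restricted fit and by $\kappa^*(G)$ for the complete fit.

On $L^2(\mathbb P)$, define the orthogonal projections $D_jg=g-\mathbb E(g\mid X_{(j)})$. Explicitly,

$$D_jg(x)=q_j(x)\,[g(x)-g(x^j)],\qquad q_j(x)=\frac{\mathbb P(x^j)}{\mathbb P(x)+\mathbb P(x^j)}.\tag{4}$$

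A direction $\eta=(A,a)$ in parameter space corresponds to the quadratic $f(x)=\frac12x^TAx+a^Tx$, where additive constants are immaterial. The derivative of $\log\mathbb P_j$ along $\eta$ is $\xi_j(Ax+a)_j=D_jf$. The second derivative is $-(Ax+a)_j^2\cosh^{-2}h_j$. Hence

$$\eta^TI_1\eta=\sum_j\|D_jf\|^2,\qquad \eta^TI_2\eta=\Big\|\sum_jD_jf\Big\|^2.$$

The first form vanishes only when $f$ is constant, so $I_1$ is always positive definite. Substituting $c=I_1\eta$ turns the ratio in (3) into

$$R(f)=\frac{\|\sum_jD_jf\|^2}{\sum_j\|D_jf\|^2}.\tag{5}$$

In the complete fit, $f$ ranges over all nonconstant quadratics. In the restricted fit, we also require $A_{jk}=0$ for non-adjacent pairs. In particular, $\kappa\le\kappa^*$.

**Lemma 1.** *Let $\theta\in\Omega_G$, and let $j,k$ be non-adjacent. Then $D_j$ and $D_k$ commute, and every quadratic $f$ satisfies*

$$D_jD_kf=A_{jk}\xi_j\xi_k,\qquad \langle D_jf,D_kf\rangle=A_{jk}^2\|\xi_j\xi_k\|^2 .$$

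*Moreover, $D_k(\xi_j\xi_k)=\xi_j\xi_k$, and $D_l(\xi_j\xi_k)=0$ if $l$ is non-adjacent to both $j$ and $k$.*

*Proof.* The variables $X_j$ and $X_k$ are conditionally independent given the rest, so the projections commute. Their product is then an orthogonal projection, and $\langle D_jf,D_kf\rangle=\|D_jD_kf\|^2$. The function $\xi_k$ depends only on $x_k$ and on the neighbours of $k$. Thus

$$D_jD_kf=\xi_kD_j(Ax+a)_k=A_{jk}\xi_j\xi_k.$$

The last two statements follow from the same observation. □

## 3 The Size of the Sandwich Correction

Write $\omega$ for the clique number of $G$ and $\chi$ for its chromatic number. Throughout, $\vartheta=\bar\vartheta(G)$ is the Lovász number of the *complement* of $G$. It is the value of a semidefinite program, and $\omega\le\vartheta\le\chi$.

Call a matrix *admissible* if it is positive semidefinite and vanishes at all non-adjacent pairs. We use two descriptions of $\vartheta$, which are Theorems 4 and 3 of [18].

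**L1** The maximum of $\sum_{j,k}\Gamma_{jk}$ over admissible $\Gamma$ with trace one is $\vartheta$. Equivalently, after rescaling rows and columns, $\vartheta$ is the maximum of the largest eigenvalue over admissible matrices with unit diagonal.

**L2** There are unit vectors $y_1,\dots,y_d$, orthogonal for adjacent pairs, such that the matrix with entries $\vartheta\langle y_j,y_k\rangle-1$ is positive semidefinite.

### 3.1 The Restricted Fit

The upper bound will follow at once from L1. For the lower bound, we must turn an arbitrary admissible matrix into a binary model, and that model may be strongly dependent. We choose its biases at random, so that it becomes the posterior distribution in a Gaussian channel with binary inputs. This planting device is standard in statistical mechanics; see [21] for the channel used here. Its benefit for us is that the fields $h_j$ become explicit.

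**Lemma 2.** *For every graph, $\kappa(G)\ge0.44\,\vartheta$.*

*Proof.* By L1, there are an admissible $K=V^TV$ with unit diagonal and a unit vector $u$ with $u^TKu=\vartheta$. Fix $t>0$. Let $X$ be uniform on $\{-1,1\}^d$, let $N$ be an independent standard Gaussian vector, and put $Y=\sqrt t\,VX+N$.

The conditional law of $X$ given $Y$ is proportional to $\exp(-\frac12\|Y-\sqrt t\,Vx\|^2)$. Since $x^Tx$ is constant, this is the FVBM with

$$M=t(\mathrm{Id}-K),\qquad b=\sqrt t\,V^TY,$$

and its parameter lies in $\Omega_G$. Its fields at $X$ are

$$MX+b=tX+\sqrt t\,W,\qquad W=V^TN\sim N(0,K).$$

Thus $\xi_j=X_j-\tanh(tX_j+\sqrt t\,W_j)$, with $W$ independent of $X$.

Take $f(x)=u^Tx$, so that $D_jf=u_j\xi_j$. Put $\mu=\mathbb E\cosh^{-2}(t+\sqrt t\,W_1)$. Averaged over $Y$, the denominator of (5) is $\mu$, and the numerator is $\mathbb E(u^T\xi)^2$. Since $R(f)\le\kappa(G)$ for every value of $Y$,

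$$\mathbb E(u^T\xi)^2\le\kappa(G)\,\mu .$$

Gaussian integration by parts gives $\mathbb E(\xi_jW_k)=-\sqrt t\,\mu K_{jk}$. By the Cauchy–Schwarz inequality,

$$\mathbb E(u^T\xi)^2\ge\frac{[\mathbb E(u^T\xi)(u^TW)]^2}{\mathbb E(u^TW)^2}=t\mu^2\vartheta .$$

Therefore $\kappa(G)\ge t\mu\vartheta$.

It remains to bound $\mu$. The density of $N(t,t)$ with respect to $N(0,t)$ is $e^{s-t/2}$. For $S\sim N(0,t)$, symmetry and the inequality $\cosh s\le e^{s^2/2}$ give

$$\mu=e^{-t/2}\,\mathbb E\frac{e^S}{\cosh^2S}=e^{-t/2}\,\mathbb E\frac1{\cosh S}\ge\frac{e^{-t/2}}{\sqrt{1+t}} .$$

With $t=\sqrt2$, we obtain $t\mu>0.44$. □

A second construction loses no constant, and it will serve for both fits.

**Lemma 3.** *If a nonempty vertex set $S$ contains no three pairwise non-adjacent vertices, then $\kappa^*(G)\ge|S|$. If $S$ is a clique, then $\kappa(G)\ge|S|$.*

*Proof.* Put $z_j=(1+x_j)/2$, and identify a configuration on $S$ with the set $B=\{j\in S:z_j=1\}$. Give $B$ probability proportional to $\lambda^{|B|}\varepsilon^{e(B)}$, where $e(B)$ counts the edges inside $B$. Let the other units be independent and uniform. For $\lambda,\varepsilon>0$, this is an FVBM with parameter in $\Omega_G$. Take

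$$f=1-\sum_{j\in S}z_j+\sum_{\{j,k\}\subset S\text{ non-adjacent}}z_jz_k ,$$

which is linear when $S$ is a clique.

As $\varepsilon\to0$, only independent sets $B$ retain positive probability. They have at most two elements, and on them $f$ is the indicator of $B=\emptyset$. Put $q=\lambda/(1+\lambda)$. By (4), for $j\in S$ the limit of $D_jf$ is $q$ at $\emptyset$, is $q-1$ at $\{j\}$, and is zero at every other independent set. Hence

$$R(f)\to\frac{|S|^2q^2+|S|\lambda(1-q)^2}{|S|q^2+|S|\lambda(1-q)^2}=|S|q+1-q .$$

Now let $\lambda\to\infty$. □

**Theorem 4.** *For every graph $G$,*

$$\max\{\omega,\ 0.44\,\vartheta\}\le\kappa(G)\le\vartheta .$$

*Proof.* In the restricted fit, Lemma 1 shows that the Gram matrix of $D_1f,\dots,D_df$ is admissible. Thus $R(f)\le\vartheta$ by L1. The lower bounds are Lemmas 2 and 3. □

### 3.2 The Case of Equality

For Gaussian fields, no constant is lost. If the precision matrix $K$ is known and has unit diagonal, and the linear term is fitted, then $I_1=\mathrm{Id}$ and $I_2=K$. The analogue of (3) is then exactly $\vartheta$, by L1.

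We now show that binary fields fall short of $\vartheta$ on odd holes and odd antiholes, that is, on cycles of odd length $d\ge5$ and their complements. Equality would force the projections $D_j$ into a rigid configuration, which no limit of FVBMs can realize. Rigidity of this kind underlies self-testing in quantum information [7]. We need only the elementary version below.

**Lemma 5.** *Let $G$ be an odd hole or odd antihole, with its vertices labelled cyclically by $\mathbb Z_d$. Exactly one circulant matrix attains the first maximum in L1. It is $1/d$ times the Gram matrix of unit vectors $v_j$, with span $U$, that have the following properties.*

**R1** *No two of the vectors are parallel. For each $j$, the $v_k$ with $k$ non-adjacent to $j$ span the orthogonal complement of $v_j$ in $U$.*

**R2** *There are $r\in\mathbb Z_d$ and $\gamma\in(0,1)$, with $\gamma\ne\frac12$, such that for every $j$ the vertices $j-r$ and $j+r$ are non-adjacent and $\langle v_j,v_{j+r}\rangle=\gamma$.*

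**R3** *There is an induced path $T$ whose vectors span $U$ and satisfy $\sum_{j\in T}c_jv_j=0$, with every $c_j\ne0$.*

*Proof.* Write the circulant as $K/d$, so that $K$ has unit diagonal.

For a hole, $K$ has a common entry $\gamma$ on the edges, and the objective is $1+2\gamma$. The least adjacency eigenvalue of the cycle is $-2\cos(\pi/d)$, with multiplicity two. The unique optimum is therefore $\gamma=1/(2\cos(\pi/d))$, and $\dim U=d-2$. This gives R2 with $r=1$.

The vertices non-adjacent to $j$ form a path on $d-3$ vertices. Its least adjacency eigenvalue is $-2\cos(\pi/(d-2))>-1/\gamma$, so its vectors are linearly independent. This gives R1. The sequence $c_j=(-1)^j\sin(\pi j/d)$ lies in the kernel of $K$ and vanishes only at $j=0$. A cyclic shift of it expresses $v_0$ through the other vectors. Thus R3 holds with $T=\{1,\dots,d-1\}$.

For an antihole, write

$$K_{jk}=\sum_{l=0}^{(d-1)/2}p_l\cos\frac{2\pi l(j-k)}d,$$

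where $p$ is a probability vector. We must maximize $dp_0$ subject to $\sum_lp_l\cos(2\pi l/d)=0$. The unique optimum puts all remaining mass on $l=(d-1)/2$, where the cosine is least. With $\phi=\pi(d-1)/d$, this gives Lovász's umbrella,

$$v_j=\frac{\big(\sqrt{\cos(\pi/d)},\ \cos j\phi,\ \sin j\phi\big)}{\sqrt{1+\cos(\pi/d)}} .$$

Any three of these vectors are linearly independent, because three distinct points of a circle are not collinear. This gives R1, and it gives R3 for the induced path $2,0,3,1$.

Finally, take $r=(d+1)/2$. Then $2r\equiv1\pmod d$, so $j-r$ and $j+r$ are non-adjacent. Also $\sigma=\cos r\phi=\pm\sin(\pi/(2d))$, and $\cos(\pi/d)=1-2\sigma^2$. Hence $\gamma=(1+2\sigma)/(2+2\sigma)$. Since $0<|\sigma|<\frac12$, R2 follows. □

**Lemma 6.** *If $G$ is an odd hole or odd antihole, then $\kappa(G)<\vartheta$.*

*Proof.* Suppose otherwise. Then there are FVBMs $\mathbb P_\nu$ with parameters in $\Omega_G$, and quadratics $f_\nu$ of the restricted fit, such that $\sum_j\|D_jf_\nu\|^2=1$ and $R(f_\nu)\to\vartheta$. The parameters may diverge, so we begin by describing the limit.

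*Step 1: the limiting system.* Pass to a subsequence along which the flip probabilities in (4) converge, and write $q_j(x)$ for their limits. We may also assume that $\sqrt{\mathbb P_\nu}\,D_jf_\nu$ converges to some $u_j\in\ell^2(\{-1,1\}^d)$. Under the isometry $g\mapsto\sqrt{\mathbb P_\nu}\,g$, the operator $D_j$ converges to

$$\Pi_ju(x)=q_j(x)u(x)-\sqrt{q_j(x)(1-q_j(x))}\;u(x^j).$$

We have $\Pi_ju_j=u_j$. By Lemma 1, we also have $\Pi_ju_k=0$ for non-adjacent $j,k$.

The Gram matrix of the $u_j$ attains the first maximum in L1. So does its average over cyclic shifts, which must therefore be the matrix of Lemma 5. The kernel of a sum of positive semidefinite matrices lies in the kernel of each term. Hence $v_j\mapsto u_j$ extends to a nonzero linear map $\Psi$ on $U$.

By R1, $\Pi_j\Psi v=\langle v,v_j\rangle\Psi v_j$ for all $v\in U$. Writing $(\Psi v)(x)=\langle\psi(x),v\rangle$ with $\psi(x)\in U$, this becomes

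$$q_j(x)\psi(x)-\sqrt{q_j(x)(1-q_j(x))}\;\psi(x^j)=\langle\psi(x),v_j\rangle v_j.\tag{6}$$

Say that $j$ is *blocked* at $x$ if $q_j(x)=0$, *forced* if $q_j(x)=1$, and *free* otherwise. Free flips are reversible, so they partition the cube into connected classes. Choose a class $\mathcal C$ on which $\psi$ is not identically zero, and fix $x_*\in\mathcal C$. For $x\in\mathcal C$, the limit $p(x)=\lim\mathbb P_\nu(x)/\mathbb P_\nu(x_*)$ is positive and finite. Put $F=\psi/\sqrt p$. On $\mathcal C$, equation (6) gives three rules:

- If $j$ is blocked at $x$, then $F(x)$ is orthogonal to $v_j$.
- If $j$ is forced at $x$, then $F(x)$ is a multiple of $v_j$.
- If $j$ is free at $x$, then $F(x^j)=F(x)-\tau_j(x)v_j$, where $\tau_j(x)=\langle F(x),v_j\rangle/q_j(x)$.

By the third rule, a zero of $F$ would spread to all of $\mathcal C$. Thus $F$ vanishes nowhere on $\mathcal C$.

*Step 2: no flip is forced on $\mathcal C$.* Suppose that $j$ is forced at $x\in\mathcal C$. Then $F(x)=av_j$ with $a\ne0$. Call any number $|a|$ that arises in this way an *amplitude*.

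Put $k=j+r$ and $l=j-r$. By R2, $F(x)$ is neither parallel nor orthogonal to $v_k$ or $v_l$. So $k$ and $l$ are free at $x$, and $\tau_k=\tau_k(x)$ and $\tau_l=\tau_l(x)$ are nonzero with the sign of $a$. Since $k$ and $l$ are non-adjacent, $q_l(x^k)=q_l(x)$ and $v_k\perp v_l$. Hence $x^{kl}\in\mathcal C$, and

$$F(x^k)=av_j-\tau_kv_k,\quad F(x^l)=av_j-\tau_lv_l,\quad F(x^{kl})=av_j-\tau_kv_k-\tau_lv_l .$$

The first two vectors are not multiples of $v_j$, so $j$ is not forced at $x^k$ or at $x^l$. In every FVBM, the log-odds $\ell(x)=-2x_jh_j(x)$ of flipping $j$ satisfy

$$\ell(x^{kl})=\ell(x^k)+\ell(x^l)-\ell(x).$$

Along our sequence, the first two terms on the right are bounded above, while $\ell(x)\to\infty$. Thus $j$ is blocked at $x^{kl}$, and the first rule gives

$$a=\gamma(\tau_k+\tau_l).\tag{7}$$

It follows that $\langle F(x^k),v_j\rangle=\gamma\tau_l\ne0$. So $j$ is free at $x^k$, and $x^{kj}\in\mathcal C$. Flipping $k$ at $x^{kj}$ leads to $x^j$, and $\mathbb P_\nu(x^j)/\mathbb P_\nu(x)\to\infty$. Therefore $k$ is forced at $x^{kj}$. The vector $F(x^{kj})$ is then a multiple of $v_k$ that differs from $F(x^k)$ by a multiple of $v_j$. It must equal $-\tau_kv_k$.

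Thus $|\tau_k|$ is an amplitude, and likewise so is $|\tau_l|$. By (7), every amplitude is $\gamma$ times a sum of two amplitudes. There are finitely many amplitudes. The largest gives $2\gamma\ge1$ and the smallest gives $2\gamma\le1$, contrary to R2.

*Step 3: the contradiction.* Let $T$ and $c_j$ be as in R3. Since $T$ is an induced path, there are signs $\epsilon_j$ with $\epsilon_j\epsilon_km_{jk}\ge0$ for all $j,k\in T$. Along a further subsequence, these signs do not depend on $\nu$. Say that $j\in T$ is *upward* at $x$ if it is free and $x_j=-\epsilon_j$.

If distinct $j$ and $k$ are upward at $x\in\mathcal C$, then

$$\frac{\mathbb P_\nu(x^{jk})\,\mathbb P_\nu(x)}{\mathbb P_\nu(x^j)\,\mathbb P_\nu(x^k)}=e^{4\epsilon_j\epsilon_km_{jk}}\ge1 .$$

Hence $q_k(x^j)\ge q_k(x)>0$. By Step 2, $k$ is upward at $x^j$, and similarly $j$ is upward at $x^k$. Compute $F(x^{jk})$ along both routes. Since $v_j$ and $v_k$ are not parallel,

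$$\tau_j(x^k)=\tau_j(x),\qquad\tau_k(x^j)=\tau_k(x).\tag{8}$$

Define $g$ on $\mathcal C$ by induction on the number of $j\in T$ with $x_j=-\epsilon_j$. Set $g(x)=0$ if no flip is upward at $x$. Otherwise set $g(x)=g(x^j)+c_j\tau_j(x)$ for an upward $j$. The choice does not matter: by (8), two choices $j$ and $k$ both give $g(x^{jk})+c_j\tau_j(x)+c_k\tau_k(x)$.

For a free flip, $\tau_j(x^j)=-\tau_j(x)$ and $p(x)q_j(x)=p(x^j)q_j(x^j)$. In particular, $g(x)-g(x^j)=c_j\tau_j(x)$ whenever $j\in T$ is free at $x$. Let $\sum'$ run over the pairs $x\in\mathcal C$, $j\in T$ with $j$ free at $x$. All other pairs are blocked, so

$$\begin{aligned}0&=\sum_{x\in\mathcal C}p(x)g(x)\Big\langle F(x),\sum_{j\in T}c_jv_j\Big\rangle\\&={\sum}'\,p(x)q_j(x)\,c_j\tau_j(x)\,g(x)=\frac12{\sum}'\,p(x)q_j(x)\,c_j^2\tau_j(x)^2 .\end{aligned}$$

Thus $F(x)$ is orthogonal to $v_j$ for every $j\in T$. These vectors span $U$, so $F=0$, contrary to Step 1. □

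Recall that $G$ is *perfect* if $\omega=\chi$ on each of its induced subgraphs.

**Theorem 7.** *The equality $\kappa(H)=\bar\vartheta(H)$ holds for every induced subgraph $H$ of $G$ if and only if $G$ is perfect.*

*Proof.* If $G$ is perfect, then $\omega(H)=\bar\vartheta(H)$ for each such $H$, and Theorem 4 gives equality. Otherwise, the strong perfect graph theorem [9] states that $G$ has an induced odd hole or odd antihole, and Lemma 6 applies to it. □

### 3.3 The Complete Fit

When absent weights are also estimated, the scores of non-adjacent units share a parameter and become correlated. We control these correlations in two ways. Let $\omega_2$ be the largest size of a vertex set with no three pairwise non-adjacent vertices. Let $\chi_2$ be the minimum of $\sum_S\min\{|S|,2\}$ over partitions of the vertices into independent sets $S$. Note that $\chi_2\le\min\{d,2\chi\}$.

**Lemma 8.** *For every graph, $\kappa^*(G)\le\chi_2$.*

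*Proof.* Let $S$ be independent, and put $L_S=\sum_{j\in S}D_j$. By Lemma 1, these projections commute, and a product of three distinct ones annihilates every quadratic $f$. So $f$ lies in the sum of the eigenspaces of $L_S$ with eigenvalues at most $\min\{|S|,2\}$. Hence

$$\|L_Sf\|^2\le\min\{|S|,2\}\,\langle f,L_Sf\rangle=\min\{|S|,2\}\sum_{j\in S}\|D_jf\|^2 .$$

Take square roots, sum over the partition, and apply the triangle and Cauchy–Schwarz inequalities. □

The next proof uses the tensor product argument of [18]. It also applies the Lovász bound a second time, to the non-neighbours of a vertex, a step that resembles the induction in [3].

**Lemma 9.** *For every graph, $\kappa^*(G)\le\vartheta+\vartheta^{3/2}$.*

*Proof.* Put $\Gamma_{jk}=\langle D_jf,D_kf\rangle$, and let $S_j$ be the set of vertices non-adjacent to $j$. The trace inner product of two positive semidefinite matrices is nonnegative, so L2 gives

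$$\sum_{j,k}\Gamma_{jk}\le\vartheta\sum_j\Big(\Gamma_{jj}+\sum_{k\in S_j}\langle y_j,y_k\rangle\Gamma_{jk}\Big).\tag{9}$$

Fix $j$, and put $w_k=\xi_j\xi_k/\|\xi_j\xi_k\|$ for $k\in S_j$. By Lemma 1,

$$\langle D_jf,w_k\rangle=\langle D_kD_jf,w_k\rangle=A_{jk}\|\xi_j\xi_k\|,$$

and so $\Gamma_{jk}=\langle D_jf,w_k\rangle^2$. If $k,l\in S_j$ are non-adjacent, then $D_kw_k=w_k$ and $D_kw_l=0$, so $w_k\perp w_l$. This has two consequences.

Firstly, the Gram matrix of the $w_k$, padded with an identity block, is admissible with unit diagonal. By L1,

$$\sum_{k\in S_j}\Gamma_{jk}\le\vartheta\,\Gamma_{jj}.$$

Secondly, the tensors $y_k\otimes w_k$ are orthonormal, because $y_k\perp y_l$ for adjacent pairs. Bessel's inequality for $y_j\otimes D_jf$ gives

$$\sum_{k\in S_j}\langle y_j,y_k\rangle^2\,\Gamma_{jk}\le\Gamma_{jj}.$$

By the Cauchy–Schwarz inequality, the inner sum in (9) is at most $\sqrt\vartheta\,\Gamma_{jj}$. The result follows. □

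**Theorem 10.** *For every graph $G$,*

$$\max\{\omega_2,\ 0.44\,\vartheta\}\le\kappa^*(G)\le\min\{\chi_2,\ \vartheta+\vartheta^{3/2}\}.$$

*There is a constant $c_0>0$ such that $\kappa^*(G)\ge c_0\vartheta^{3/2}$ for some graphs with arbitrarily large $\vartheta$.*

*Proof.* The inequalities follow from Lemmas 2, 3, 8 and 9.

Alon [2] constructed, for infinitely many $d$, a triangle-free graph on $d$ vertices with Lovász number at most $Cd^{2/3}$, where $C$ is absolute. Let $G$ be its complement. Then $\vartheta\le Cd^{2/3}$ and $\omega_2=d$, so

$$\kappa^*(G)=d\ge C^{-3/2}\vartheta^{3/2}.$$

Lemma 9 shows that $\vartheta\to\infty$ along this sequence. □

### 3.4 Statistical Inference

Let $\hat I_1$ be the Hessian of $-n^{-1}\log PL$ at $\hat\theta_n$, which is consistent for $I_1$. Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$. For a fixed multiplier $\lambda>0$, consider the interval

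$$c^T\hat\theta_n\mp z_\alpha\sqrt{\lambda\,c^T\hat I_1^{-1}c/n}.\tag{10}$$

By (2), in the restricted fit the infimum of its limiting coverage over $\theta\in\Omega_G$ and $c\ne0$ is

$$2\Phi\Big(z_\alpha\sqrt{\lambda/\kappa(G)}\Big)-1.\tag{11}$$

Multiplying the naive standard errors by $\sqrt\vartheta$ therefore always gives asymptotically valid intervals. No multiplier below $0.66\sqrt\vartheta$ does so, for any graph.

For the complete fit, replace $\kappa$ by $\kappa^*$. The graph itself need not be known in this case. For example, $\lambda=2(\Delta+1)$ suffices whenever the true graph has maximum degree at most $\Delta$.

The same multipliers calibrate tests. Under a hypothesis $B\theta=\beta_0$, where $B$ has full row rank $s$, twice the log-pseudolikelihood ratio converges to a weighted sum of $s$ independent $\chi^2_{(1)}$ variables [16, 22]. The weights are the eigenvalues of $(BI_1^{-1}B^T)^{-1}BI_0B^T$, and each is bounded by (3). Dividing the statistic by any upper bound for (3) gives a conservative $\chi^2_{(s)}$ test.

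The worst case on a perfect graph, in the restricted fit, does not require a contrived choice of $c$. It occurs for the interval around a single weight.

**Proposition 11.** *Let $S$ be a clique of size $s\ge2$. In either fit, there is a sequence in $\Omega_G$ along which the ratio of true to naive variance tends to $s$ for every weight inside $S$.*

*Proof.* Let the units outside $S$ be independent and uniform. Flipping any of them is a symmetry, so $I_1$ and $I_2$ have no entries linking the parameters inside $S$ to the others. We may thus assume that $S$ contains all units.

Call $N=\sum_jz_j$ the level of $x$, where $z_j=(1+x_j)/2$. Take $\mathbb P(x)\propto\exp(-\beta(N-7/5)^2)$, and let $\beta\to\infty$. The probabilities $p_N$ of single configurations satisfy $p_1\gg p_2\gg p_0\gg p_N$ for $N\ge3$. By (4),

$$\eta^TI_1\eta=\sum_{\{x,x^j\}}\frac{\mathbb P(x)\mathbb P(x^j)}{\mathbb P(x)+\mathbb P(x^j)}\,[f(x)-f(x^j)]^2 .$$

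Hence $I_1/p_0=\Lambda Q_{12}+Q_{01}+o(1)$ with $\Lambda\to\infty$. Here $Q_{ab}$ is the sum of squared increments over the edges of the cube between levels $a$ and $b$.

Levels one and two together are connected. A quadratic that vanishes on both is a multiple of

$$f_0=1-\sum_jz_j+\sum_{j<k}z_jz_k .$$

So the kernel of $Q_{12}$ is spanned by the direction $\eta_0$ of $f_0$, and $\eta_0^TQ_{01}\eta_0=s$. Block inversion gives $p_0I_1^{-1}\to\eta_0\eta_0^T/s$. At level zero, $\sum_jD_jf_0\to s$. Together with the bound $R\le s$, this gives $R(f_0)\to s$.

Let $c$ select a weight, so that $c^T\eta_0=1/4$. In the inner product defined by $I_1$, the squared cosine between $I_1^{-1}c$ and $\eta_0$ is

$$\frac{(c^T\eta_0)^2}{(c^TI_1^{-1}c)(\eta_0^TI_1\eta_0)}\to1 .$$

Since $I_2\preceq sI_1$, the ratio (5) has the same limit in these two directions. □

## 4 Examples

If $\omega=\chi$, then Theorem 4 gives $\kappa=\omega$. If $G$ also contains two disjoint cliques of size $\omega$, then Theorem 10 gives $\kappa^*=2\omega$. Table 1 applies these facts and (11) to some common graphs. The grids are assumed large enough to contain two such cliques.

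Table 1: Exact worst-case variance ratios, and the resulting worst-case limiting coverage of naive 95% intervals.

| Graph | $\kappa$ | Coverage, restricted fit | $\kappa^*$ | Coverage, complete fit |
|---|---|---|---|---|
| No edges, $d\ge2$ | 1 | 95.0% | 2 | 83.4% |
| Four-neighbour grid | 2 | 83.4% | 4 | 67.3% |
| Triangular grid | 3 | 74.2% | 6 | 57.6% |
| Eight-neighbour grid | 4 | 67.3% | 8 | 51.2% |
| Complete, $d=10$ | 10 | 46.5% | 10 | 46.5% |

Next, let $G$ be the comparability graph of a partial order, or the complement of one. This class includes all bipartite graphs and all interval graphs. The theorems of Greene [12] and of Greene and Kleitman [13] state that $\chi_2$ is then the largest size of a union of two cliques. That size is at most $\omega_2$, so it equals $\kappa^*(G)$.

For a uniformly random graph on $d$ vertices, $\vartheta$ has order $\sqrt d$ with probability tending to one [15], and hence so does $\kappa$. The clique and chromatic numbers have orders $\log d$ and $d/\log d$, so neither gives the right answer.

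Finally, there is no bound in the opposite direction. For a single edge with $b=0$, the function $f=x_1+x_2$ has $R(f)=1-\tanh m_{12}$, which can be arbitrarily small. The intervals (10) may therefore be very conservative at a particular parameter.

## 5 Conclusions

The asymptotic normality theorem of [20] requires a sandwich covariance. We have shown that the worst effect of ignoring the sandwich is controlled by the interaction graph, however strong the interactions are. For the restricted fit, it is the Lovász number up to a universal constant, and it equals that number on perfect graphs. Fitting weights that are truly zero can raise it to the order of $\vartheta^{3/2}$, and no further.

Two questions remain open. The best constant in the lower bound of Theorem 4 is at least $0.44$, and Lemma 6 shows that it is less than one. We do not know its value, nor the value of $\kappa$ for the pentagon, which lies in $[2,\sqrt5)$. We also do not know an efficiently computable quantity that determines $\kappa^*(G)$ up to a constant for every graph.

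## References

[1] D. H. Ackley, G. E. Hinton and T. J. Sejnowski. A learning algorithm for Boltzmann machines. *Cognitive Science* 9, 1985.

[2] N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics* 1, R12, 1994.

[3] N. Alon and N. Kahale. Approximating the independence number via the ϑ-function. *Mathematical Programming* 80, 1998.

[4] B. C. Arnold and D. Strauss. Pseudolikelihood estimation: some examples. *Sankhyā B* 53, 1991.

[5] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 1974.

[6] J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24, 1975.

[7] K. Bharti, M. Ray, A. Varvitsiotis, N. A. Warsi, A. Cabello and L.-C. Kwek. Robust self-testing of quantum systems via non-contextuality inequalities. arXiv:1812.07265.

[8] S. Chatterjee. Estimation in spin glasses: a first step. *Annals of Statistics* 35, 2007.

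[9] M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas. The strong perfect graph theorem. *Annals of Mathematics* 164, 2006.

[10] N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

[11] M. A. J. van Duijn, K. J. Gile and M. S. Handcock. A framework for the comparison of maximum pseudo-likelihood and maximum likelihood estimation of exponential family random graph models. *Social Networks* 31, 2009.

[12] C. Greene. Some partitions associated with a partially ordered set. *Journal of Combinatorial Theory A* 20, 1976.

[13] C. Greene and D. J. Kleitman. The structure of Sperner k-families. *Journal of Combinatorial Theory A* 20, 1976.

[14] A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Computation* 18, 2006.

[15] F. Juhász. The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica* 2, 1982.

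[16] J. T. Kent. Robust properties of likelihood ratio tests. *Biometrika* 69, 1982.

[17] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

[18] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25, 1979.

[19] B. M. Marlin and N. de Freitas. Asymptotic efficiency of deterministic estimators for discrete energy-based models: ratio matching and pseudolikelihood. arXiv:1202.3746.

[20] H. D. Nguyen and I. A. Wood. Asymptotic normality of the maximum pseudolikelihood estimator for fully visible Boltzmann machines. arXiv preprint, September 2014.

[21] T. Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Transactions on Information Theory* 48, 2002.

[22] C. Varin, N. Reid and D. Firth. An overview of composite likelihood methods. *Statistica Sinica* 21, 2011.

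[23] X. Xu, N. Reid and L. Xu. Note on information bias and efficiency of composite likelihood. arXiv:1612.06967.
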